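\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gx}{\mathsf{x}}
\newcommand{\gy}{\mathsf{y}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\gp}{\mathsf{p}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\gz}{\mathsf{z}}

\begin{document}

\title{Noncomputability of the Zero-Error Capacity of\\ Two-User Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

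\begin{abstract}
The zero-error capacity region of a two-user multiple access channel (MAC) has a known multi-letter description in terms of nonstochastic information. This paper shows that, in general, the limit over block-lengths in that description cannot be replaced by a computable expression. A single noisy memoryless MAC with finite alphabets is constructed whose zero-error sum capacity is a noncomputable real number. For noiseless MACs, no algorithm that takes the channel as input approximates this capacity to within any fixed additive constant. Both results follow from a correspondence between zero-error codes and finite labelled permutation actions, together with the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

In a \emph{multiple access channel} (MAC), several transmitters share one receiver \cite{sh61}. When a vanishing average error probability is tolerated, the capacity region has a single-letter formula, even in the presence of a common message \cite{sw}. It can therefore be computed to any accuracy.

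The \emph{zero-error capacity} \cite{sh56}, which governs worst-case estimation and control \cite{ms}, is much less well understood. It is unknown even for the binary adder channel; see \cite{os,zhang,yu} for bounds. For a general two-user MAC with a common message, Zafzouf, Nair and Evans \cite[Theorem 1]{zne} expressed the zero-error region at each block-length $n$ through the nonstochastic information of \cite{nair}. The result was extended to more users in \cite{zn}. The capacity region is the closure of the union of these regions over $n$, and neither paper provides a way to evaluate that union.

In this paper we determine the limiting sum rate $\Cs$ of the two private messages for a family of finite memoryless MACs, and deduce that no general method of evaluation exists.
\begin{itemize}
\item Every problem of maximising the average of a local score over finite labelled permutation actions is, up to an explicit affine map, the problem of finding $\Cs$ for some noisy MAC (Theorem~\ref{th:exact}).
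\item There is one noisy MAC for which $\Cs$ is a noncomputable number. More precisely, the Turing degrees of these capacities are exactly the computably enumerable degrees (Theorem~\ref{th:fixed}).
\item For noiseless MACs it is undecidable whether $\Cs$ equals the ordinary sum capacity, even under the promise that otherwise it is smaller by any prescribed number of bits (Theorem~\ref{th:det}).
\end{itemize}

Earlier noncomputability results concern other models. Boche and Deppe \cite{bd} treat zero-error capacity as a function of real transition probabilities, and leave open the case of a channel given by a finite table. Channels with memory are treated in \cite{ep}. Wydaeghe \cite{wy} constructs a fixed Gaussian relay network with noncomputable capacity, classifies the values and degrees that occur, and reviews related results for relay and interference channels. Our source of undecidability is the work on subgroup tests in \cite{bclv,bcv}, which has also been applied to quantum capacity \cite{qc}. Nonlocal games were embedded in MACs in \cite{lals} to prove NP-hardness for the ordinary region. The main new ingredient here is a converse in which every departure from a permutation action costs a proportional amount of rate. This is what gives an exact capacity, and hence a fixed channel.

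Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} constructs the channels and gives the converse and achievability proofs, using a rigidity estimate that is proved in Section~\ref{sec:rigid}. Section~\ref{sec:noncomp} derives the noncomputability results, and Section~\ref{sec:concl} lists what remains open.

\section{Zero-Error Communication over MACs}
\label{sec:model}

We first recall the known characterisation. Logarithms are binary, and $[a:b]$ denotes an interval of integers.

\subsection{Uncertain Variables and Nonstochastic Information}

An \emph{uncertain variable} (uv) is a function on a sample space that carries no probability measure. Joint and conditional ranges are written $\llbracket X,Y\rrbracket$ and $\llbracket X,Y|u\rrbracket$. The notation $X\leftrightarrow U\leftrightarrow Y$ means that each $\llbracket X,Y|u\rrbracket$ is a Cartesian product.

\begin{definition}[Nonstochastic Information \cite{nair,zne}]
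The quantity $I_*[X;Y]$ is the logarithm of the number of connected components of the bipartite graph with edge set $\llbracket X,Y\rrbracket$. The quantity $I_*[X;Y|U]$ is the minimum over $u$ of the same expression for $\llbracket X,Y|u\rrbracket$.
\end{definition}

\subsection{System Model}

A MAC is a table $Y_i=f(X^1_i,X^2_i,Z_i)$ over finite alphabets, where the noise $Z_i$ may take any value at each time $i$. It is \emph{noiseless} if $f$ does not depend on $Z_i$. Each transmitter encodes a common message and its own private message, without feedback. The receiver must recover all three messages for every noise sequence. Let $\mathcal{C}_{0,n}$ be the set of rate triples $(R^0,R^1,R^2)$ attainable at block-length $n$, with $R^0$ the common rate, and let $\mathcal{C}_0$ be the closure of $\bigcup_n\mathcal{C}_{0,n}$. We study
\[
\Cs:=\max\{R^1+R^2:(R^0,R^1,R^2)\in\mathcal{C}_0\}.
\]
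Fixing the common message does not change the private rates. Hence $\Cs$ is the supremum of $n^{-1}\log(|A||A'|)$ over all \emph{zero-error codes}, that is, pairs of codebooks $A,A'$ of length $n$ such that distinct elements of $A\times A'$ have no output in common. By \cite[Theorem 1]{zne},
\begin{equation}
\Cs=\sup_{n\ge1}\ \max\ \frac1n\Big(I_*[X^1_{1:n};Y_{1:n}|U]+I_*[X^2_{1:n};Y_{1:n}|U]\Big),
\label{eq:zne}
\end{equation}
where the maximum is over uv's with $X^1_{1:n}\leftrightarrow U\leftrightarrow X^2_{1:n}$ and $U\leftrightarrow(X^1_{1:n},X^2_{1:n})\leftrightarrow Y_{1:n}$.

{\em Remark:} Each term of the supremum can be found by a finite search over codes. Our proofs use only the operational definition of $\Cs$. Probability enters them as a tool for counting codewords.

\section{Local Problems and MAC Zero-Error Capacity}
\label{sec:exact}

In this section we evaluate \eqref{eq:zne} for channels built from optimisation problems on finite permutation actions.

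\subsection{Preliminaries on Local Problems}

\begin{definition}[Local Problem]
A \emph{local problem} $\mcP$ consists of nonempty finite sets $S$ and $\Lambda$, a ball $W$ of radius at least one about the identity $e$ of the free group on $S$, and a score function $\phi:\Lambda^W\times2^W\to[0:m]$. A \emph{model} is a nonempty finite set $V$ with a right action of this group and a labelling $\lambda:V\to\Lambda$. The score of $i\in V$ is
\[
\phi\big((\lambda(iw))_{w\in W},\ \{w\in W:iw=i\}\big).
\]
The \emph{value} $\val(\mcP)$ is the supremum of the average score over all models.
\end{definition}

We use the following consequence of \cite[Main Theorem II and Theorem 7.4]{bclv} and \cite[Theorem 1.1]{bcv}; see also \cite[Proposition 2]{qc}.

\begin{fact}
\label{fact}
From a Turing machine one can compute $S$, $W$, a family $\mathcal{A}$ of subsets of $W$ and a rational $\theta\in(0,1]$ with the following property. Say that a point $i$ of a finite action \emph{passes} if $\{w\in W:iw=i\}\in\mathcal{A}$. If the machine halts, then every point of some nonempty finite action passes. Otherwise, in every finite action at least a fraction $\theta$ of the points fail.
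\end{fact}

{\em Remark:} In the terminology of \cite{bclv}, a point passes when its stabiliser passes every challenge of positive weight. We call $(S,W,\mathcal{A},\theta)$ the \emph{test} of the machine.

Now fix a local problem $\mcP$, and put $\tilde\Lambda=\Lambda\times[1:|W|]$.

\begin{definition}[Control Symbols]
A \emph{view} is a map $\ell:W\to\tilde\Lambda$. Its score $\phi(\ell)$ is obtained by applying $\phi$ to the $\Lambda$-components of $\ell$ and the set $\{w:\ell(w)=\ell(e)\}$. The \emph{source wires} are the symbols $o$ and $a_s$, $s\in S$. The \emph{copy wires} are the symbols $b_s$, $s\in S$, and $v_w$, $w\in W\setminus\{e\}$. A \emph{control symbol} $(\ell,x)$ consists of a view and a sign $x_k\in\{\pm1\}$ for each wire $k$.
\end{definition}

Primes refer to transmitter 2. Give the wires the weights
\[
d_o=-2(|W|-1),\qquad d_{a_s}=-1,\qquad d_{b_s}=1,\qquad d_{v_w}=2,
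\]
which sum to zero. Put $k_\ell(w)=o$ if $\ell(w)=\ell(e)$, and $k_\ell(w)=v_w$ otherwise. Let $W_s=\{w\in W:sw\in W\}$, and let $t$ be an injection from $S\times W\times\tilde\Lambda$ into the powers of $3$. Writing $k\wedge l$ for $x_kx'_l-x_lx'_k$, define the bilinear forms
\begin{align*}
G&=\sum_kd_kx_kx'_k,\\
J_\ell&=\sum_{s\in S}\sum_{w\in W_s}\Big[t(s,w,\ell(sw))\,\big(b_s\wedge k_\ell(sw)\big)-t(s,w,\ell(w))\,\big(a_s\wedge k_\ell(w)\big)\Big],\\
K_\ell&=NG+J_\ell,
\end{align*}
where $N$ is a positive integer to be chosen. For two control words of length $n$, put $K=\sum_{i=1}^nK_{\ell_i}(x_i,x'_i)$.

A \emph{position} is a pair $c=(i,k)$ of a time and a wire, and has weight $d_c=d_k$. Let $I$ be the set of positions of source wires, so that $|I|=n(|S|+1)$. The restrictions of $x$ and $x'$ to $I$ are the \emph{source parts} $u$ and $u'$.

\begin{definition}[Source Coupling]
Let laws for the two control words be given. A \emph{source coupling} $\pi$ is obtained by coupling $u$ and $u'$ in any way, and then drawing the two words independently from their conditional laws given $u$ and $u'$. The independent coupling is denoted $\otimes$. With $H$ the Shannon entropy, put
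\[
D=2|I|-H(u)-H(u'),\qquad \Gamma=\max_\pi\big(\E_\otimes K-\E_\pi K\big),\qquad \mu=\sum_{i=1}^n{\Pr}_\otimes(\ell_i\ne\ell'_i).
\]
\end{definition}

All three quantities are nonnegative. The next result is proved in Section~\ref{sec:rigid}.

\begin{proposition}[Rigidity]
\label{prop}
From $\mcP$ one can compute positive integers $N$ and $C_*$ such that, for every $n$ and every pair of laws,
\[
\E\sum_{i=1}^n\phi(\ell_i)\le n\val(\mcP)+C_*(D+\Gamma+\mu).
\]
\end{proposition}

Fix this $N$. Expand $K_\ell$, without cancellations, as a list of signed monomials $\pm x_kx'_l$. The list has even length. By appending pairs of opposite monomials, give it the same length $2P$ for every $\ell$. Its entries are called \emph{slots}. A slot is \emph{open} to transmitter 1 if its value is $+1$, and to transmitter 2 otherwise. The two transmitters thus have $P+K_\ell/2$ and $P-K_\ell/2$ open slots. The list is always selected by the view of transmitter 1.

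\subsection{MAC Zero-Error Capacity via Local Problems}

Let $Q=4C_*$. Transmitter 1 sends a control symbol $(\ell,x)$ and a \emph{payload} made of one bit per slot and a residue $z$ modulo $Q^m(Q+1)^m$. Transmitter 2 sends a control symbol $(\ell',x')$ and a payload made of one bit per slot and one extra bit. The receiver obtains the signs on the source wires of both transmitters, and both payloads corrupted as follows.
\begin{enumerate}[label=(\roman*)]
\item A transmitter's bit in a slot arrives intact if the slot is open to it. Otherwise it is replaced by an arbitrary bit.
\item The extra bit arrives intact if $\ell=\ell'$. Otherwise it is replaced by an arbitrary bit.
\item The residue $z$ is replaced by an arbitrary residue congruent to it modulo $Q^{m-\phi(\ell)}(Q+1)^{\phi(\ell)}$.
\end{enumerate}
All combinations of these replacements are possible. The views and the copy wires are not part of the output.

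\begin{theorem}
\label{th:exact}
For every local problem $\mcP$, the MAC above has
\[
\Cs=R_*+\eta\val(\mcP),\qquad\text{where } R_*=2(|S|+1)+2P+1+m\log Q,\quad \eta=\log(1+1/Q).
\]
\end{theorem}

{\em Remarks:} The channel and the integers $P,Q$ are computable from $\mcP$. The points of a model correspond to the time instants of a code, so a fixed channel can use models of any size.

\subsubsection{Proof of Converse}

Let $A,A'$ be a zero-error code of length $n$. The uniform laws on $A$ and $A'$ induce laws on the control words. For a given pair of codewords, the possible received payloads of transmitter $j$ form a fraction $2^{-\kappa_j}$ of all its payload words, where
\[
\kappa_1=nP+\frac K2+nm\log Q+\eta\sum_i\phi(\ell_i),\qquad \kappa_2=nP-\frac K2+|\{i:\ell_i=\ell'_i\}|.
\]
Fix a codeword of transmitter 2, and let $A_u$ be the set of codewords in $A$ with source part $u$. It is always possible for the payload of transmitter 2 to arrive unchanged. Distinct members of $A_u$ must therefore have disjoint sets of received payloads, so $\sum_{A_u}2^{-\kappa_1}\le1$. By convexity, $\log|A_u|$ is at most the average of $\kappa_1$ over $A_u$.

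Under a source coupling $\pi$, the first control word is independent of the second given $u$. Averaging gives
\[
\log|A|=H(u)+\E\log|A_u|\le H(u)+\E_\pi\kappa_1.
\]
In the same way, $\log|A'|\le H(u')+\E_\otimes\kappa_2$. Choose $\pi$ to attain $\Gamma$ and add the two bounds:
\[
\log(|A||A'|)\le nR_*-D-\Gamma/2-\mu+\eta\,\E\sum_i\phi(\ell_i).
\]
Since $\eta C_*\le2C_*/Q=1/2$, Proposition~\ref{prop} bounds the right side by $n(R_*+\eta\val(\mcP))$.

\subsubsection{Proof of Achievability}

\paragraph{Codebook Generation}
Take a model on $[1:n]$. The graph joining $i$ to each $iw\ne i$, $w\in W$, has degree less than $|W|$. A proper colouring therefore refines $\lambda$ to a labelling $\tilde\lambda$ in $\tilde\Lambda$ such that, for $w\in W$, $\tilde\lambda(iw)=\tilde\lambda(i)$ holds exactly when $iw=i$. Both transmitters use the fixed views $\ell_i(w)=\tilde\lambda(iw)$. Then $\phi(\ell_i)$ is the score of $i$.

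Transmitter 1 places $|I|$ message bits in $u$ and sets
\[
x_{i,v_w}=u_{iw,o},\qquad x_{i,b_s}=u_{is,a_s}.
\]
Transmitter 2 does the same with $u'$. The wire $k_{\ell_i}(w)$ then carries $u_{iw,o}$ for every $w\in W$.

After this substitution, $K$ is the zero polynomial in $u,u'$. Indeed, the weights of each source position and its copies sum to zero, and the $b_s$-term of $J$ with index $w$ at time $i$ cancels the $a_s$-term with index $w$ at time $is$. The $2Pn$ slots of the block can thus be divided, independently of the messages, into $Pn$ pairs with opposite monomials.

Each transmitter assigns one message bit to each pair and sends it in both slots. Transmitter 2 also uses its $n$ extra bits. At time $i$, transmitter 1 also sends a message integer $z_i$ with $0\le z_i<Q^{m-\phi(\ell_i)}(Q+1)^{\phi(\ell_i)}$.

\paragraph{Zero Error}
The receiver reads $u$ and $u'$ and computes the value of every slot. In each pair, one slot is open to each transmitter, so both bits are recovered. The views agree, so the extra bits arrive intact. Each $z_i$ is recovered by reduction. The sum rate is $R_*+\eta n^{-1}\sum_i\phi(\ell_i)$, and taking the supremum over models completes the proof. \hfill$\blacksquare$

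\section{Rigidity of Control Words}
\label{sec:rigid}

We now prove Proposition~\ref{prop}. We first show that a copy wire is highly correlated with its counterpart only if both repeat a single source sign. We then read a model off the pattern of repetitions.

\subsection{Two Couplings}

Order $I$ arbitrarily. For $p\in I$ put
\[
\bar u_p=\E[u_p|u_{<p}],\qquad \xi_p=u_p-\bar u_p,\qquad \nu_p=\E\bar u_p^2,\qquad \eps_p=\nu_p+\nu'_p.
\]
The $\xi_p$ are martingale differences with $|\xi_p|\le2$ and $\E\xi_p^2=1-\nu_p$. The chain rule and Pinsker's inequality give $\sum_p\eps_p\le2D$.

The first coupling is the sequential one of Marton \cite{marton}. Given the past, generate $u_p$ together with a fair sign $r_p$ so that they differ with probability $|\bar u_p|/2$. Then $r$ is uniform on $\{\pm1\}^I$, the $\xi_p-r_p$ are martingale differences, and
\begin{equation}
\Pr(u_p\ne r_p)\le\sqrt{\nu_p}/2,\qquad \E(\xi_p-r_p)^2\le2\sqrt{\nu_p}.
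\label{eq:marton}
\end{equation}

The second is a Riesz product. For $0\le\rho\le1/4$, let $\pi_\rho$ have density $\prod_p(1+\rho\xi_p\xi'_p)$ with respect to $\otimes$. This density is nonnegative, and every nonempty product of distinct $\xi_p$, or of distinct $\xi'_p$, has mean zero. Hence $\pi_\rho$ is a source coupling. For a function $f$ of the first word and $T\subseteq I$, put $\hat f_T=\E[f\prod_{p\in T}\xi_p]$. Define $\hat g_T$ likewise for a function $g$ of the second word. Then
\begin{equation}
\E_{\pi_\rho}fg=\sum_T\rho^{|T|}\hat f_T\hat g_T.
\label{eq:riesz}
\end{equation}
Write $\hat f\in\mathbb{R}^I$ for the vector with entries $\hat f_p=\hat f_{\{p\}}$, and put
\[
\omega(f)=1-\|\hat f\|^2,\qquad \delta(f,g)=1-\langle\hat f,\hat g\rangle=\tfrac12\big(\omega(f)+\omega(g)+\|\hat f-\hat g\|^2\big).
\]
Covariances are taken under $\pi_{1/8}$, and $\mathbf{1}_p$ denotes a unit coordinate vector. The next lemma is in the spirit of Witsenhausen's correlation bound \cite{wits}.

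\begin{lemma}
\label{lem:cov}
Every $f$ satisfies $\|\hat f\|^2\le\E f^2$. If $f,g$ take values $\pm1$, then $8\Cov(f,g)\le1-\delta(f,g)/2$. Moreover, for $p\ne q$,
\[
\|\widehat{u_p}-\mathbf{1}_p\|^2\le2\nu_p,\qquad 8\Cov(u_p,u'_p)\ge1-5\eps_p,\qquad |\Cov(u_p,u'_q)|\le\sqrt{\eps_p}+\sqrt{\eps_q}.
\]
\end{lemma}

\textit{Proof.} Put $F_p=\E[f\xi_p|u_{<p}]$. Apply \eqref{eq:riesz} with $\rho=1/4$ to two copies of the first law and to the function $F_p$ on each. Cauchy--Schwarz gives
\[
\sum_{T\subseteq\{q:q<p\}}4^{-|T|}\hat f_{T\cup\{p\}}^2\le\E F_p^2.
\]
Since $\E[\xi_p^2|u_{<p}]\le1$, we also have $\E F_p^2\le\E(\E[f|u_{\le p}]-\E[f|u_{<p}])^2$. Summing over $p$ yields $\sum_{T\ne\emptyset}4^{1-|T|}\hat f_T^2\le\E f^2$, which contains the first claim.

For $|T|\ge2$ we have $8^{1-|T|}\le\frac12\,4^{1-|T|}$. For sign-valued $f,g$, it follows from \eqref{eq:riesz} that
\begin{equation}
|8\Cov(f,g)-\langle\hat f,\hat g\rangle|\le\tfrac12\sqrt{\omega(f)\omega(g)}\le\tfrac12\delta(f,g),
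\label{eq:tail}
\end{equation}
which gives the second claim.

The vector $\widehat{u_p}$ has norm at most one and $p$-th entry $1-\nu_p$. Thus both $\|\widehat{u_p}-\mathbf{1}_p\|^2$ and $\omega(u_p)$ are at most $2\nu_p$. Consequently $\delta(u_p,u'_p)\le3\eps_p$ and $|\langle\widehat{u_p},\widehat{u'_q}\rangle|\le\sqrt{2\eps_p}+\sqrt{2\eps_q}$. The remaining claims follow from \eqref{eq:tail}. \hfill$\blacksquare$

We also need a version of the Friedgut--Kalai--Naor theorem \cite{fkn} that holds for an arbitrary law of $u$.

\begin{lemma}
\label{lem:fkn}
There is an absolute constant $C_1$ such that, for all sign-valued $f,g$, some $p\in I$ and $\zeta\in\{\pm1\}$ satisfy
\[
\Pr(f\ne\zeta u_p)+\Pr(g\ne\zeta u'_p)+\eps_p\le C_1\delta(f,g).
\]
\end{lemma}

\textit{Proof.} The left side is at most $4$, so we may assume that $\delta=\delta(f,g)$ is below a small absolute constant. Put $\omega=\omega(f)\le2\delta$ and $L=\sum_q\hat f_q\xi_q$. Orthogonality gives
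\begin{equation}
\E(f-L)^2+\sum_q\hat f_q^2\nu_q=\omega.
\label{eq:lin}
\end{equation}
By the Azuma--Hoeffding inequality, the $L^4$ and $L^6$ norms of a linear combination of the $\xi_q$, or of the $r_q$, are at most an absolute constant times the Euclidean norm of its coefficients.

Let $Z=\sum_q\hat f_qr_q$. By \eqref{eq:marton} and \eqref{eq:lin}, $\|L-Z\|_2^2\le2\sum_q\hat f_q^2\sqrt{\nu_q}\le2\sqrt\omega$, so $\|f-Z\|_2=O(\omega^{1/4})$. As $f^2=1$,
\[
2\Big(\|\hat f\|^4-\sum_q\hat f_q^4\Big)=\operatorname{Var}(Z^2)\le\E(Z^2-1)^2\le\|f-Z\|_2\,\|(1+|Z|)^3\|_2=O(\omega^{1/4}).
\]
An entry $\hat f_p$ of largest modulus therefore has $\hat f_p^2\ge\sum_q\hat f_q^4\ge1-O(\omega^{1/4})$. Let $\zeta$ be its sign. Then \eqref{eq:lin} gives $\nu_p\le2\omega$, and
\[
\beta:=\Pr(f\ne\zeta u_p)\le\tfrac12\big(1-|\hat f_p|+\sqrt{\nu_p}\big)=O(\omega^{1/4}).
\]

To make this bound linear, put $h=f-\zeta u_p$ and $L_1=L-\zeta\xi_p$. Then $\|h-L_1\|_2\le\sqrt\omega+\sqrt{\nu_p}\le3\sqrt\omega$. The coefficient vector of $L_1$ is $\hat h+\zeta(\widehat{u_p}-\mathbf{1}_p)$, whose norm is at most $2\sqrt\beta+2\sqrt\omega$ by Lemma~\ref{lem:cov}. Since $|h|$ equals $2$ with probability $\beta$ and is zero otherwise, H\"older's inequality gives
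\[
4\beta=\E h^2\le\|h\|_2\|h-L_1\|_2+\|h\|_{4/3}\|L_1\|_4=O\big(\sqrt{\beta\omega}\big)+O(\beta^{5/4}).
\]
As $\beta$ is small, the last term can be absorbed, and $\beta=O(\omega)$.

The same argument applies to $g$ and produces a pair $(p',\zeta')$. The vectors $\hat f$ and $\hat g$ are close to $\zeta\mathbf{1}_p$ and $\zeta'\mathbf{1}_{p'}$, and $\|\hat f-\hat g\|^2\le2\delta$. Hence $(p',\zeta')=(p,\zeta)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop}}

Below, $C$ denotes positive constants computable from $\mcP$. They do not depend on $n$, on the laws, or on $N$.

\subsubsection{Rounding}
Let $\ell_i^*$ be a most likely value of $\ell_i$. Then $\sum_i\Pr(\ell_i\ne\ell_i^*)\le\mu$. For each copy position $c$, put $\delta_c=\delta(x_c,x'_c)$, and let $\tau(c)\in I$ and $\zeta_c$ be given by Lemma~\ref{lem:fkn}. For a source position put $\tau(c)=c$ and $\zeta_c=1$. Summing over all positions,
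\begin{equation}
\mcE:=\sum_c\Big[\Pr(x_c\ne\zeta_cu_{\tau(c)})+\Pr(x'_c\ne\zeta_cu'_{\tau(c)})+\eps_{\tau(c)}\Big]\le C_1\sum_{c\notin I}\delta_c+2D.
\label{eq:E}
\end{equation}

Replace $\ell_i$, $x_c$, $x'_c$ in $K$ by $\ell_i^*$, $\zeta_cu_{\tau(c)}$, $\zeta_cu'_{\tau(c)}$. Under any source coupling, this changes the expectation of the $G$-terms by at most $CN\mcE$ and that of the $J$-terms by at most $C(\mcE+\mu)$. The result is $u^{\top}Bu'$ for an integer matrix $B=NB^G+B^J$. Here $B^J$ is antisymmetric, and $B^G$ is diagonal with $B^G_{pp}=\sum_{\tau(c)=p}d_c$. Write $\|B\|=\sum_{p,q}|B_{pq}|$.

Let $n_p=|\tau^{-1}(p)|$. In both $B^G$ and $B^J$, the absolute entries in row $p$ or column $p$ sum to at most $Cn_p$. Since $\sum_pn_p\eps_p\le\mcE$, Cauchy--Schwarz gives
\begin{equation}
\sum_{p,q}|B^J_{pq}|(\sqrt{\eps_p}+\sqrt{\eps_q})\le C\sqrt{\|B\|\mcE},\qquad
\sum_{p,q}|B_{pq}|(\sqrt{\eps_p}+\sqrt{\eps_q})\le C\sqrt{N\|B\|\mcE}.
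\label{eq:cs}
\end{equation}

\subsubsection{Bounding the Matrix}
Call a set of nonzero entries a \emph{matching} if no two share a row or a column. We claim that some matching has total absolute value at least $\|B\|/C$. If $n_p\ge4|W|$, then $B^G_{pp}\ge n_p-2|W|\ge n_p/2$. The entries of $B^J$ in such rows and columns thus total at most $C$ times the diagonal of $B$, whose nonzero entries form a matching. The other nonzero entries of $B^J$ number at most $C$ in each row and column, so they split into a bounded number of matchings. This proves the claim.

Couple uniform vectors $r,r'$ by setting $r'_q=-\operatorname{sgn}(B_{pq})r_p$ on this matching, with all other signs independent. Then $\E r^{\top}Br'\le-\|B\|/C$, whereas this expectation is zero for independent $r,r'$. Drawing $u$ given $r$ and $u'$ given $r'$ through the sequential couplings turns these two joint laws into a source coupling and $\otimes$, respectively. By \eqref{eq:marton} and \eqref{eq:cs},
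\[
\|B\|/C\le\Gamma+C(N\mcE+\mu)+C\sqrt{N\|B\|\mcE},
\]
and hence
\begin{equation}
\|B\|\le C(\Gamma+\mu+N\mcE).
\label{eq:B}
\end{equation}

Next consider $\E_{\pi_{1/8}}K-\E_\otimes K$, which is at least $-\Gamma$. The weights sum to zero, so by Lemma~\ref{lem:cov} and \eqref{eq:E} the $G$-terms contribute
\[
N\sum_cd_c\Big(\Cov(x_c,x'_c)-\frac18\Big)\le-\frac N{16}\sum_{c\notin I}\delta_c+CND\le-\frac{N\mcE}{16C_1}+CND.
\]
The matrix $B^J$ has zero diagonal. By Lemma~\ref{lem:cov} and \eqref{eq:cs}, the $J$-terms therefore contribute at most $C(\mcE+\mu)+C\sqrt{\|B\|\mcE}$. Using $\sqrt{\|B\|\mcE}\le\|B\|/\sqrt N+\sqrt N\mcE$ and \eqref{eq:B}, we obtain
\[
N\mcE\le C\big(\Gamma+\mu+ND+\sqrt N\mcE\big).
\]
Fix $N\ge4C^2$ for this last constant. The final term is then absorbed, and \eqref{eq:B} gives
\begin{equation}
\|B\|\le CN(D+\Gamma+\mu).
\label{eq:Bfinal}
\end{equation}

\subsubsection{Extracting a Model}
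Put $T_i(w)=\tau(i,k_{\ell_i^*}(w))$, so that $T_i(e)=(i,o)$. Call $(j,s)$ \emph{good} if the row of $B$ indexed by $p=(j,a_s)$ is zero. At most $\|B\|$ pairs are not good.

For a good pair, $B_{pp}=0$ says that the copy positions in $\tau^{-1}(p)$ have total weight one. There is thus exactly one of them, and it has the form $(i,b_{s'})$. Only the $a_s$-terms at time $j$ and the $b_{s'}$-terms at time $i$ contribute to row $p$ of $B^J$. For each $q$, the equation $B_{pq}=0$ therefore gives
\[
\sum_{w\in W_s:\,T_j(w)=q}\pm\,t(s,w,\ell_j^*(w))=\sum_{w\in W_{s'}:\,T_i(s'w)=q}\pm\,t(s',w,\ell_i^*(s'w)).
\]
An integer has at most one representation as a signed sum of distinct powers of $3$. Since $t$ is injective and $e\in W_s$, it follows that $s'=s$ and
\begin{equation}
\ell_i^*(sw)=\ell_j^*(w),\qquad T_i(sw)=T_j(w)\qquad\text{for all }w\in W_s.
\label{eq:edge}
\end{equation}

Define $is=j$, and call this a good edge. For each $s$ this is a partial bijection, because $\tau(i,b_s)=(j,a_s)$. Extend it to a permutation of $[1:n]$. Labelling $i$ by the $\Lambda$-component of $\ell_i^*(e)$ gives a model.

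For all but $C\|B\|$ points $i$, the paths from $i$ spelled by the reduced words of $W$ use only good edges. For such $i$, apply \eqref{eq:edge} along the path, reading it backwards for an inverse letter. This gives
\[
\ell_i^*(w)=\ell_{iw}^*(e),\qquad T_i(w)=(iw,o)\qquad(w\in W).
\]
If $iw=i$, the first identity gives $\ell_i^*(w)=\ell_i^*(e)$. Conversely, if $\ell_i^*(w)=\ell_i^*(e)$, then $T_i(w)=(i,o)$ by definition, so $iw=i$. The score of $i$ in the model is therefore $\phi(\ell_i^*)$. Hence
\[
\E\sum_i\phi(\ell_i)\le m\mu+\sum_i\phi(\ell_i^*)\le m\mu+n\val(\mcP)+C\|B\|,
\]
and \eqref{eq:Bfinal} completes the proof. \hfill$\blacksquare$

\section{Noncomputability of Zero-Error Capacity}
\label{sec:noncomp}

We now combine the preceding results with Fact~\ref{fact}.

\subsection{A Single Channel}

The Turing degree of a real number is that of the set of rationals below it.

\begin{theorem}
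\label{th:fixed}
For every computably enumerable set $\mcH$ of positive integers, there is a noisy two-user MAC with finite alphabets whose $\Cs$ is Turing equivalent to $\mcH$. Conversely, $\Cs$ always has computably enumerable degree. In particular, there is a MAC for which $\Cs$ is not a computable number.
\end{theorem}

{\em Remarks:} For this last channel, no computable function of $\epsilon$ bounds the block-length needed to come within $\epsilon$ of the supremum in \eqref{eq:zne}. No computable sequence of upper bounds converges to $\Cs$. No formula for $\mathcal{C}_0$, whichever information measure it uses, can be evaluated to arbitrary precision, even if it is designed for this channel alone.

The proof places infinitely many tests inside one local problem. Successive tests receive geometrically decreasing shares of the model; a similar allocation of dimensions is used in \cite{wy}.

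\begin{lemma}
\label{lem:univ}
For every such $\mcH$ there are a local problem $\mcP$, a positive integer $M$ and a computable sequence of positive integers with $h_{k+1}>10h_k$, such that
\[
\val(\mcP)=3+\frac2M\sum_{k\in\mcH}2^{-10h_k}.
\]
\end{lemma}

\textit{Proof of Theorem~\ref{th:fixed}.} By Theorem~\ref{th:exact} and Lemma~\ref{lem:univ}, some $\Cs$ is the image of $\sum_{k\in\mcH}2^{-10h_k}$ under an invertible affine map with computable coefficients. This sum can be computed from $\mcH$. Each term $2^{-10h_k}$ exceeds twice the sum of all later ones, so approximations to the sum decide in turn whether $1,2,\ldots$ belong to $\mcH$. For the converse, a search over codes enumerates the rationals below $\Cs$. \hfill$\blacksquare$

The rest of this subsection proves Lemma~\ref{lem:univ}.

\subsubsection{Construction}
Let $(S_k,W_k,\mathcal{A}_k,\theta_k)$ be the test of a machine that halts exactly when $k\in\mcH$. The generators of $\mcP$ are $\gx,\gy,\gs,\gp,\gc_0,\gc_1,\gz$. Identify the generators $s_0,s_1,\ldots$ in $S_k$ with the words $\gy^j\gs\gy^{-j}$, $j=0,1,\ldots$, and call $\gy^{\pm1},\gs^{\pm1}$ \emph{letters}.

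Each member of $\mathcal{A}_k$ has a \emph{program}. This string first spells each $w\in W_k$ in letters, in a fixed order, followed by the symbol $=$ if $w$ belongs to that member and by $\ne$ otherwise. It then spells each $s_j\in S_k$, followed by the symbol $?$.

Fix a machine that prints, for $k=1,2,\ldots$, all programs for test $k$ and then $|W_k|$ and $\lceil1/\theta_k\rceil$ in unary. Put $h_0=0$, and let $h_k$ be the larger of $10h_{k-1}+1$ and the time at which the $k$-th record is finished. A \emph{status} together with a \emph{text} of length $h$ is \emph{admissible} in the following cases, where $k\ge1$:
\begin{center}
\begin{tabular}{lll}
status & length & text\\ \hline
plain & any $h\ge1$ & blank\\
test & $h=h_k$ & a program for test $k$, padded with blanks\\
relay & $h_k<h<10h_k$ & blank\\
paid & $h=10h_k$ & blank
\end{tabular}
\end{center}
Running the printer for $h$ steps decides admissibility in linear space and polynomial time. Choose a deterministic one-tape \emph{checker} for this task that stays within its $h$ input cells and halts in fewer than $T(h)$ steps, where $T(h)\ge h$ is a polynomial. After halting it repeats its configuration. Fix an integer $M\ge\sum_{h\ge1}2^{1-h}hT(h)$.

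The label of a point records two marks, \emph{left} and \emph{bottom}, each present or absent. It also records a status, a text symbol, a tape entry of the checker with a possible head state, a tag in $\{0,1\}$ and a counter in $[0:M-1]$. A \emph{root} is a point with both marks. The \emph{width} of a root $\varrho$ is the least $h\ge1$ for which $\varrho\gx^h$ is left. The rules at a point $v$ are as follows; the second is the usual computation tableau.
\begin{enumerate}[label=R\arabic*.]
\item We have $v\gx\gy=v\gy\gx$ and $v\gx\gs=v\gs\gx$. The points $v,v\gy,v\gs$ agree in the left mark. The points $v,v\gx$ agree in the bottom mark and in status.
\item If $v$ is bottom, its tape entry is its status and text symbol, and it holds the head, in the initial state, exactly when $v$ is left. If $v\gy$ is not bottom, its tape entry follows from those of $v\gx^{-1},v,v\gx$ by one step of the checker, the tape being cut just before each left point. If $v\gy$ is bottom, any head at $v$ is accepting.
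\item Suppose $v$ is bottom and $v\gx$ is not left, and let $j\in\{0,1\}$. Then $v\gc_j\gx$ is left exactly when $v\gx^2$ is, and if they are not left then $v\gx\gc_j=v\gc_j\gx$. If $v$ is moreover a root, its \emph{child} $v\gc_j$ is a root with tag $j$, and has status test or relay whenever $v$ has status relay or paid.
\item If $v$ is a root and $v\gx$ is left, then $v\gz^j$ has counter $j$ for $0\le j<M$.
\item If $v$ is a root, then $v\gp=v$. Suppose $v$ is bottom. If its text symbol is a letter $s$, then $v\gx\gp=v\gp s\gx$; otherwise $v\gx\gp=v\gx$. The symbol $=$ requires $v\gp=v$, the symbol $\ne$ requires $v\gp\ne v$, and the symbol $?$ requires $v\gp$ to be bottom with status test.
\end{enumerate}
A point is \emph{faulty} if a rule fails at it or at one of its neighbours under $\gx^{\pm1},\gy^{\pm1},\gs^{\pm1}$. The score of a point is $3$, plus $1$ if it is a paid root, minus $3$ if it is faulty. This depends only on the labels and closed paths in a fixed ball, so it defines a local problem.

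\subsubsection{Upper Bound}
Consider a model with $n$ points, $F$ of them faulty.

\paragraph{Sound Roots}
From any point, move along $\gx^{-1}$ to the first left point and then along $\gy^{-1}$ to the first bottom point, allowing zero steps in each stage. If this procedure ends at a root, the point \emph{belongs} to that root. A root is \emph{sound} if no faulty point belongs to it. At most $F$ roots are unsound.

Let $\varrho$ be sound, of width $h$, and let $b_0\ge1$ be least with $\varrho\gy^{b_0}$ bottom. We claim that for $b<b_0$ and $0\le a\le h$, the point $\varrho\gy^b\gx^a$ is left exactly when $a\in\{0,h\}$. This holds for $b=0$. If it holds for $b$, then the points with $a<h$ belong to $\varrho$, so the rules hold for all $a\le h$. Rule R1 then gives $\varrho\gy^b\gx^a\gy=\varrho\gy^{b+1}\gx^a$ and carries the marks to the next row, proving the claim.

By R1 and R2, these rows form an accepting computation. The status and text along the bottom row of $\varrho$ are therefore admissible. If $h\ge2$, rule R3 shows that its two children are distinct roots of width $h-1$. A root is the child of at most one sound root, since its tag identifies the permutation $\gc_j$.

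\paragraph{Counting}
Let $n_h$ count the sound roots of width $h$, and let $a_h$ count those among them that are not plain. Let $f_h$ count the unsound children of sound roots of width $h$. Then $\sum_hf_h\le F$. Rule R4 gives $n_1\le n/M$, and R3 gives
\[
2n_h\le n_{h-1}+f_h\quad(h\ge2),\qquad 2a_h\le a_{h-1}+f_h\quad(h_k<h\le10h_k).
\]
Put $e_h=\sum_{j=2}^h2^{j-h-1}f_j$, so that $\sum_he_h\le F$. Iterating the two recurrences gives
\begin{equation}
a_{10h_k}\le\min\big\{2^{1-10h_k}n/M,\ 2^{-9h_k}a_{h_k}\big\}+e_{10h_k}.
\label{eq:count}
\end{equation}

\paragraph{Tests That Cannot Be Passed}
Let $k\notin\mcH$ and $h=h_k$. Let $X$ be the set of roots of width $h$ and status test. Call $\varrho\in X$ \emph{clean} if it is sound and no point within $2h$ steps of it along $\gx^{\pm1},\gy^{\pm1},\gs^{\pm1}$ is faulty. At most $(1+7^{2h})F\le2^{6h}F$ members of $X$ are not clean.

The text of a clean root $\varrho$ is a program for test $k$. For $0\le a<h$, let $w$ be the maximal run of letters immediately preceding column $a$. Induction on $a$, using R5 and the commutations in R1, gives
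\[
\varrho\gx^a\gp=\varrho w\gx^a.
\]
The symbols $=$ and $\ne$ thus state correctly which $w\in W_k$ fix $\varrho$, so these words form a member of $\mathcal{A}_k$. The symbols $?$ and R1 show that each $\varrho s_j$ is bottom with status test. By R1, the point $\varrho s_j\gx^a=\varrho\gx^as_j$ has the same left mark as $\varrho\gx^a$ for $0\le a\le h$. Hence $\varrho s_j\in X$.

Each $s_j$ thus maps the clean roots injectively into $X$. Extend these maps to permutations of $X$. In the resulting action, a point passes test $k$ whenever all its images under $W_k$ are clean. Fact~\ref{fact} gives $\theta_k|X|\le|W_k|2^{6h}F$. Since $|W_k|$ and $1/\theta_k$ are at most $h$, we obtain $a_{h_k}\le|X|\le2^{8h_k}F$.

Every sound paid root is counted by some $a_{10h_k}$. Use the first bound in \eqref{eq:count} for $k\in\mcH$ and the second for $k\notin\mcH$. The number of paid roots is then at most
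\[
F+\frac{2n}M\sum_{k\in\mcH}2^{-10h_k}+F\sum_{k\ge1}2^{-h_k}+\sum_he_h\le\frac{2n}M\sum_{k\in\mcH}2^{-10h_k}+3F.
\]
The faulty points reduce the total score by $3F$, which proves the upper bound.

\subsubsection{Lower Bound}
Fix $h_{\max}$. For each $k\in\mcH$ with $10h_k\le h_{\max}$, choose an action in which every point passes test $k$. Let $n_1$ be $2^{h_{\max}}$ times the product of the sizes of these actions.

For each $h\le h_{\max}$, take $2^{1-h}n_1$ tori $\mathbb{Z}_h\times\mathbb{Z}_{T(h)}$. The generators $\gx,\gy$ act as the two shifts, column $0$ is left, and row $0$ is bottom. By the choice of $M$, we can add unmarked blank points, fixed by $\gx,\gy,\gs$, to reach exactly $Mn_1$ points.

Assign to each torus of width $h\ge2$ two tori of width $h-1$ of its own, with tags $0$ and $1$. Let $\gc_j$ map its first $h-1$ bottom points, in order, to the bottom row of the child with tag $j$. Let $\gz$ consist of cycles of length $M$, each containing one root of width one, and set the counters as in R4.

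For each chosen $k$, give the tori of widths in $[h_k:10h_k]$ the statuses test, relay and paid according to the table. Index the tori of width $h_k$ by disjoint copies of the chosen action, and write on each the program of its index $i$. For $j<|S_k|$, let $\gs$ send row $j$ of torus $i$ to row $j$ of torus $is_j$, preserving columns. Let $\gs$ fix all other points. The word $\gy^j\gs\gy^{-j}$ then acts as $s_j$ on these bottom rows. All remaining tori are plain, and all remaining texts are blank. Fill every torus with the computation of the checker.

At a bottom point, let $\gp$ act as the run of letters immediately preceding it. Tori of equal width have the same letters in the same places, and letters preserve widths and columns, so this map is injective. Extend $\gp,\gc_0,\gc_1$ to permutations. All rules hold, and the average score is $3+(2/M)\sum2^{-10h_k}$, summed over the chosen $k$. Letting $h_{\max}\to\infty$ proves Lemma~\ref{lem:univ}. \hfill$\blacksquare$

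\subsection{Noiseless Channels}

The channel of Theorem~\ref{th:fixed} uses noise. Without noise, the same slots still rule out a general algorithm.

\begin{theorem}
\label{th:det}
From a Turing machine and an integer $\Delta\ge1$ one can compute a noiseless two-user MAC, with output alphabet $\mcY$ and ordinary sum capacity $\log|\mcY|$, such that:
\begin{enumerate}[label=(\roman*)]
\item if the machine halts, a zero-error code of some length $n$ has $|A||A'|=|\mcY|^n$, so $\Cs=\log|\mcY|$;
\item otherwise, $\Cs\le\log|\mcY|-\Delta$.
\end{enumerate}
Hence no algorithm approximates $\Cs$ to within a fixed additive constant for all noiseless two-user MACs.
\end{theorem}

\textit{Proof.} Regard the test of the machine as a local problem with a single label, with score $1$ for passing and $0$ for failing. We may assume that some view has score $1$. Indeed, the set $\{e,s\}$, for any $s\in S$, can be added to $\mathcal{A}$ without effect, since a point fixed by $s$ is also fixed by $s^{-1}$. Let $\chi$ be the logarithm of the number of control symbols, rounded up, and let $L=\lceil8C_*\chi/\theta\rceil$.

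Each transmitter sends a control symbol and an $L$-bit string for each slot. Transmitter 2 also sends one extra $L$-bit string. The output contains the source signs of both transmitters and, for each slot, the string of the transmitter to which it is open. Its last component is the extra string if $\ell=\ell'$ and $\phi(\ell)=1$; otherwise the extra string is \emph{blocked} and this component is zero. Thus
\[
\log|\mcY|=2(|S|+1)+L(2P+1).
\]
A fixed common view of score $1$, with all other inputs independent and uniform, gives a uniform output. The ordinary sum capacity is therefore $\log|\mcY|$.

If the machine halts, apply the code of Section~\ref{sec:exact} to an action in which every point passes, with strings in place of bits and without the residues. Its sum rate is $\log|\mcY|$.

Suppose the machine does not halt, and let a zero-error code have sum rate $\log|\mcY|-\gamma$. Independent uniform codewords are determined by the output, so $\log(|A||A'|)\le H(u)+H(u')+nL(2P+1)$. This gives $D\le\gamma n$. Let $\mu_1$ be the expected number of blocked times under $\otimes$. Then $\mu\le\mu_1$ and $\E\sum_i\phi(\ell_i)\ge n-\mu_1$.

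Fix a codeword of transmitter 2. The codewords of transmitter 1 with a given control word must differ in their open slots, so there are at most $2^{L(nP+K/2)}$ of them. Averaging this bound, and the analogous one for transmitter 2, gives
\[
\log|A|\le n\chi+L\big(nP+\tfrac12\E_\pi K\big),\qquad \log|A'|\le n\chi+L\big(nP-\tfrac12\E_\otimes K+n-\mu_1\big)
\]
for every source coupling $\pi$. Hence $\Gamma/2+\mu_1\le n(\gamma+2\chi)/L$. As the value of the problem is at most $1-\theta$, Proposition~\ref{prop} yields
\[
\theta\le C_*\gamma+2C_*(\gamma+2\chi)/L\le3C_*\gamma+\theta/2.
\]
Thus $\gamma\ge\theta/(6C_*)$ at every block-length. Treating $\lceil6C_*\Delta/\theta\rceil$ consecutive uses as one use gives the required channel. An estimate of its $\Cs$ with error less than $\Delta/2$ would decide whether the machine halts. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:concl}

The nonstochastic characterisation of \cite{zne} gives computable inner approximations to the zero-error capacity region of a two-user MAC. We have shown that matching computable outer approximations fail to exist for one fixed noisy channel, and that no algorithm provides them for all noiseless channels.

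The alphabets in these constructions are very large. The results do not determine the capacity of small channels such as the binary adder, and do not settle the computability of the Shannon capacity of a graph. We also leave open whether a single noiseless two-user MAC can have a noncomputable zero-error sum capacity.

\begin{thebibliography}{99}
\bibitem{sh61} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52, pp.~1037--1076, 1973.
\bibitem{sh56} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, pp.~8--19, 1956.
\bibitem{ms} A.~S. Matveev and A.~V. Savkin, ``Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels,'' \emph{Int. J. Control}, vol.~80, pp.~241--255, 2007.
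\bibitem{os} O.~Ordentlich and O.~Shayevitz, ``A VC-dimension-based outer bound on the zero-error capacity of the binary adder channel,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{zhang} R.~Zhang, ``Improved upper bound for Lindstr\"om's unique-sum problem,'' arXiv:2608.05762.
\bibitem{yu} L.~Yu, ``A continuous projection converse and a weighted construction for uniquely decodable code pairs,'' arXiv:2609.33625.
\bibitem{zne} G.~Zafzouf, G.~N. Nair and J.~S. Evans, ``Zero-error capacity of multiple access channels via nonstochastic information,'' in \emph{Proc. IEEE ITW}, 2019, arXiv:1910.12328.
\bibitem{nair} G.~N. Nair, ``A nonstochastic information theory for communication and state estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~1497--1510, 2013.
\bibitem{zn} G.~Zafzouf, G.~N. Nair and F.~Farokhi, ``Uniformly bounded state estimation over multiple access channels,'' arXiv:2002.03294.
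\bibitem{bd} H.~Boche and C.~Deppe, ``Computability of the zero-error capacity of noisy channels,'' arXiv:2010.06873.
\bibitem{ep} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.
\bibitem{wy} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L.~Bowen, M.~Chapman and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{qc} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{lals} F.~Leditzky, M.~A. Alhejji, J.~Levin and G.~Smith, ``Playing games with multiple access channels,'' arXiv:1909.02479.
\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, pp.~445--446, 1986.
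\bibitem{wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.
\bibitem{fkn} E.~Friedgut, G.~Kalai and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, pp.~427--437, 2002.
\end{thebibliography}

\end{document}
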